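# Second order asymptotics for change point estimation in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is observed at $n$ equally spaced points with independent standard normal errors. It is Hölder of order $\beta$ on each side of a single interior jump of fixed size. Loader (1996) gave an estimate of the jump location whose error converges in law to the maximizer of a two sided random walk. We show that the best uniform rate in this limit theorem, in total variation and over all estimates, is $n^{-\beta/(\beta+1)}$. Under Loader's Lipschitz condition this is $n^{-1/2}$. We also find the second order term of the minimax probability of missing the change point. It has order $n^{-2\beta/(2\beta+1)}$ for $\beta\ge1/2$ and $n^{-\beta}$ for $\beta<1/2$, and its exact constant is expressed through the random walk and a white noise minimax risk. No estimate attains both optimal rates, and we determine the trade-off between them. Our estimates use $\beta$; for the total variation rate this is unavoidable.

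AMS 2020 *subject classifications.* Primary 62G08; secondary 62G20, 62C20.
*Key words and phrases.* Change point, minimax risk, nonparametric regression, random walk, second order efficiency.

## 1 Introduction

We observe $Y_i=f(i/n)+\epsilon_i$, $1\le i\le n$, with independent standard normal errors. The function $f$ is smooth except for one jump at $\tau=k/n$, and the integer $k$ is to be estimated. Write $\Delta=|f(\tau)-f(\tau-)|$. Let $L_\Delta$ be the maximizer of a two sided random walk that starts from 0 and has independent $N(-\Delta^2/2,\Delta^2)$ steps in both directions. For $f$ Lipschitz on each side of $\tau$, Loader (1996, Theorem 1) constructed an estimate $\check k$ with
$$P(\check k-k=l)\to P(L_\Delta=l)\quad\text{for every integer } l. \tag{1}$$

Hinkley (1970) had found the same limit for step functions, so to first order the unknown trend costs nothing. But (1) gives no bound on the error of approximation, and it does not distinguish between estimates that share the limit. We determine the best possible remainder in (1), and the exact cost of the trend at $l=0$.

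Fix $\beta,B,\Delta>0$. Put $\alpha=\min(\beta,1)$, $p=\lceil\beta\rceil-1$ and
$$[g]_\beta=\sup_{x\ne y}\frac{|g^{(p)}(x)-g^{(p)}(y)|}{|x-y|^{\beta-p}}.$$
Let $I_n$ be the set of integers in $[n/4,3n/4]$. The class $\mathcal F_n$ consists of the functions $f$ that have a jump of size $\Delta$ at $\tau=k/n$ for some $k\in I_n$, and satisfy $[f]_\alpha\le B$ and $[f]_\beta\le B$ on each of $[0,\tau)$ and $[\tau,1]$. Loader's condition is the case $\beta=1$. For any estimate $\check k$, possibly randomized, define
$$d_n(\check k)=\sup_{f\in\mathcal F_n}\ \sup_{A\subset\mathbb Z}\big|P_f(\check k-k\in A)-P(L_\Delta\in A)\big|,$$
$$e_n(\check k)=\sup_{f\in\mathcal F_n}\big\{P(L_\Delta=0)-P_f(\check k=k)\big\}.$$
The first quantity is the remainder in (1), in total variation. The second is the excess probability of missing the change point.

Our estimate has three steps. Let $\ell=\lceil\log^2n\rceil$, and let $H$ be a bandwidth, measured in observations.

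1. Let $\tilde k\in I_n$ maximize $|D_j|$, where $D_j=\ell^{-1}\sum_{i=0}^{\ell-1}(Y_{j+i}-Y_{j-1-i})$.

2. Fold the data about a point $j$ by setting $\bar Y_i(j)=(Y_{j+i}+Y_{j-i})/2$. Fit a polynomial in $i$ of degree $p$ to these values by least squares with weights $K(i/H)$, where $K\ge0$ is a smooth nonzero function supported in $[1,2]$. Call the intercept $\hat m_j$. Then $\hat m_{\tilde k}$ estimates the midpoint $m=\{f(\tau)+f(\tau-)\}/2$.

3. Put
$$\hat k=\operatorname*{argmax}_{|j-\tilde k|\le2\ell}\ \operatorname{sgn}(D_{\tilde k})\sum_{i=j}^{\tilde k+2\ell}(Y_i-\hat m_{\tilde k}). \tag{2}$$

None of these steps uses $\Delta$ or $B$.

**Theorem 1** *With $H=n^{\beta/(\beta+1)}$, the estimate (2) has $d_n(\hat k)=O(n^{-\beta/(\beta+1)})$. Conversely, there is $c>0$ such that, for all large $n$, every estimate $\check k$ has*
$$d_n(\check k)\ge c\,n^{-\beta/(\beta+1)}.$$

The next theorem needs some constants. Let $a=\Delta/2$, and let $\xi_1,\xi_2,\dots$ be independent $N(0,1)$ variables. Let $\mathcal E$ be the event that $\xi_1+\dots+\xi_j+aj>0$ for all $j\ge1$, and put $\omega_i=E(\xi_i1_{\mathcal E})$. With $\phi$ and $\Phi$ the normal density and distribution function, define
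$$q=\exp\Big\{-\sum_{j\ge1}\frac{\Phi(-a\sqrt j)}{j}\Big\},\qquad \kappa=q^2a\sum_{j\ge1}\sqrt j\,\phi(a\sqrt j),\qquad \lambda=q\sum_{i\ge1}\omega_i\{(i-1)^\beta+i^\beta\}. \tag{3}$$
These are positive and finite, and $P(L_\Delta=0)=q^2$.

Let $\Sigma$ be the class of functions $g$ on $[0,\infty)$ with $[g]_\beta\le1$. Let $R_\beta(T)$ be the minimax mean squared error over $\Sigma$ for estimating $g(0)$ from the white noise model $dX(t)=g(t)\,dt+dW(t)$, $0\le t\le T$. It decreases in $T$ to a limit $R_\beta$. A kernel estimate shows that $R_\beta<\infty$, and a two point prior shows that $R_\beta>0$.

**Theorem 2** *As $n\to\infty$,*
$$\inf_{\check k}e_n(\check k)=(1+o(1))\Big\{\kappa R_\beta\,B^{2/(2\beta+1)}(2n)^{-2\beta/(2\beta+1)}+\lambda B\,n^{-\beta}\Big\}. \tag{4}$$
*For every $\varepsilon>0$, this value is attained up to a factor $1+\varepsilon$ by (2) with a modified $\hat m_j$ that uses $\beta$ and $B$ but not $\Delta$.*

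The first term in (4) comes from estimating the midpoint, and it dominates for $\beta>1/2$. The second comes from the variation of $f$ over the few observations next to the jump, and it dominates for $\beta<1/2$. Both contribute at $\beta=1/2$.

The two rates differ for a simple reason. An error $u$ in the midpoint moves the drifts of the two halves of the walk in opposite directions. This changes the law of the maximizer by an amount of order $|u|$, but it changes the mass at 0 only by an amount of order $u^2$. Thus $e_n$ depends on the mean squared error of $\hat m_k$, whereas $d_n$ also depends on its unsquared bias. The resulting conflict holds for all estimates.

**Theorem 3** *Suppose $n^{-2\beta/(2\beta+1)}\le r_n\le n^{-\beta/(\beta+1)}$.*

*(a) With $H=1/r_n$, the estimate (2) has $e_n(\hat k)=O(r_n+n^{-\beta})$ and $d_n(\hat k)=O((nr_n)^{-\beta})$.*

*(b) For every $C_0$ there is $c>0$ such that the following holds for all large $n$. If $P_f(\check k=k)\ge q^2-C_0r_n$ for all the step functions $f=-a+\Delta1_{[k/n,1]}$, $k\in I_n$, then $d_n(\check k)\ge c\,(nr_n)^{-\beta}$.*

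Taking $r_n$ of the order of (4) shows that no estimate is rate optimal for both criteria. In the Lipschitz case, an estimate with the optimal $e_n=O(n^{-2/3})$ has $d_n\ge cn^{-1/3}$. An estimate with the optimal $d_n=O(n^{-1/2})$ has $e_n\ge cn^{-1/2}$.

Part (b) also rules out adaptation in Theorem 1. Suppose an estimate attains the rate of Theorem 1 for some smoothness $\beta'>\beta$. Then (b) applies with $r_n=\max(n^{-\beta'/(\beta'+1)},n^{-2\beta/(2\beta+1)})$, and the estimate misses the rate for $\beta$ by a power of $n$.

## 2 Comparisons

The rate $n^{-1}$ for locating a jump in a smooth curve goes back to Korostelev (1987); see also Raimondo (1998). Refining a pilot estimate by a local step fit, as in (2), is the idea of Müller and Song (1997) and Gijbels, Hall and Kneip (1999). Grégoire and Hamrouni (2002) treat random designs, and Gijbels, Hall and Kneip (2004) construct bootstrap intervals. Wu and Zhou (2024) allow many shrinking jumps and dependent errors. For piecewise constant means, Cai and Zhou (2026) obtain random walk limits under nonstationary noise.

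Several of these models are more general than ours, but the conclusions are localization rates or first order limits. Likewise, the optimality results of Ritov (1990) and Chan (2023) concern the leading term of the risk. We know of no earlier optimal remainder for (1), and no earlier second order minimax bound for this problem. The lower bounds above apply to all these estimates when they are used in our model. We do not claim that Loader's own estimate attains them.

Total variation bounds are available when $f$ is a step function with *known* levels. The distance is then exponentially small; see Borovkov (1999), Jandhyala and Fotopoulos (2001), and Theorem 2.2 of Fotopoulos, Jandhyala and Khapalova (2010). The last paper examines the effect of estimated levels by simulation. By Theorem 1, the distance is polynomial for every estimate once there is an unknown Hölder trend.

Second order minimax theory for regular semiparametric models is due to Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006). From them we take the principle that the second order term is the risk of an auxiliary nonparametric problem. In their models that risk is an integrated squared error. Here the parameter is discrete, the auxiliary problem is pointwise, and roughness contributes a separate term.

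Theorem 3(b) is related to the bias–variance inequalities of Low (1995), Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). Its proof combines their change of measure idea with a margin inequality of the kind introduced by Mammen and Tsybakov (1999). The rescaling behind $R_\beta$ is that of Donoho and Low (1992).

We do not have $R_\beta$ in closed form, but $R_1$ is easy to bracket. Put $t_0=6^{1/3}$. The kernel $2t_0^{-2}(t_0-t)_+$ has maximum risk $t_0^2/3$. This is also the linear minimax risk on the segment joining the two functions $\pm(t_0-t)_+$. For a bounded normal mean, the linear minimax risk is at most 1.25 times the minimax risk (Donoho, Liu and MacGibbon, 1990). Hence $0.88\le R_1\le1.101$.

For $\Delta=1$, (3) gives $q^2\approx0.280$ and $\kappa\approx1.11$. With a Lipschitz trend, the best guaranteed probability of finding $k$ exactly is therefore
$$q^2-(c_*+o(1))(B/n)^{2/3},\qquad 0.61<c_*<0.77.$$

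## 3 Proofs

We state three lemmas, deduce the theorems, and then prove the lemmas.

Positive constants $c,C$ may change from line to line, and never depend on $n$, $f$ or $A$. A quantity is *negligible* if it is smaller than every power of $1/n$. For example, a centered normal variable exceeds $\ell$ standard deviations with negligible probability. We put $\operatorname{sgn}0=1$. In analysing (2) we may assume that the jump is upward, since otherwise we can change the signs of $Y$ and $\hat m$. We fix a smooth function $\chi$ with $0\le\chi\le1$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$.

Let $\xi_i$, $i\in\mathbb Z$, be independent $N(0,1)$ variables. For a sequence $b$ with all $b_i\ge a/2$, define
$$G_b(j)=-\sum_{0\le i<j}(\xi_i+b_i)\quad(j\ge0),\qquad G_b(j)=-\sum_{j\le i<0}(\xi_i+b_i)\quad(j<0).$$
Let $\Lambda(b)$ be the maximizer of $G_b$, and $\Lambda_t(b)$ its maximizer over $[-t,t]$. We say that $G_b$ has a *tie at level $t$* if there are $j\ne j'$ with
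$$G_b(j)\ge-t,\qquad G_b(j')\ge-t,\qquad |G_b(j)-G_b(j')|\le t.$$
For $|u|<a/2$, put $b^u_i=a-u\operatorname{sgn}i$, and let $\mu_u$ be the law of $\Lambda(b^u)$. Then $\mu_0$ is the law of $L_\Delta$. Write $\mu'$ and $\mu''$ for the derivatives at $u=0$, and put $w_i(A)=E\,\xi_i1\{\Lambda(b^0)\in A\}$.

**Lemma 1**

*(i) Uniformly in $b$, $P(G_b(j)\ge-1\text{ for some }|j|\ge t)\le Ce^{-ct}$. For $0<t\le1$, a tie at level $t$ has probability at most $Ct$.*

*(ii) The map $u\mapsto\mu_u(A)$ has three derivatives, bounded uniformly in $A$, and $|w_i(A)|\le Ce^{-c|i|}$. Moreover $\mu'$ is a nonzero finite signed measure, with $\mu'(A)=0$ whenever $A=-A$.*

*(iii) $\mu_0(\{0\})=q^2$ and $\mu''(\{0\})=-2\kappa$. For $i\ge1$, $w_{i-1}(\{0\})=w_{-i}(\{0\})=q\omega_i>0$.*

The next lemma allows general midpoint estimates in (2). Let $n^c\le H\le n^{1-c}$, and put $U=\hat m_k-m$. Call the statistics $(\hat m_j)$ *regular* on a subclass of $\mathcal F_n$ if the following conditions hold uniformly on that subclass.

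- (R1) $\hat m_k$ is independent of $(\epsilon_i:|i-k|\le3\ell)$.
- (R2) $\max_{|j-k|\le\ell}|\hat m_j-\hat m_k|\le n^{-c}/H$ outside an event of negligible probability.
- (R3) $E|U|^s=O(H^{-s/2})$ for every $s\ge1$.

For $|i|\le3\ell$ put
$$\delta_i=f(\tau+i/n)-f(\tau)\quad(i\ge0),\qquad \delta_i=f(\tau-)-f(\tau+i/n)\quad(i<0),$$
so that $|\delta_i|\le B(|i|/n)^\alpha$. For these $i$ take $\xi_i=\epsilon_{k+i}\operatorname{sgn}i$ and $b_i=b_i^U+\delta_i$. For the other $i$ take $b_i=a$ and new independent $\xi_i$. Then, for $|j|\le3\ell$,
$$G_b(j)=\Gamma(j)+j\hat m_k,\qquad \Gamma(j)=\begin{cases}-\sum_{k\le i<k+j}Y_i,&j\ge0,\\ \ \ \ \sum_{k+j\le i<k}Y_i,&j<0.\end{cases} \tag{5}$$
By (R3), $|U|\le H^{-1/4}$ outside an event of negligible probability. By (R1), Lemma 1(i) then applies conditionally on $U$.

**Lemma 2** *Let $(\hat m_j)$ be regular. Outside an event of negligible probability, $\hat k-k$ lies in $[-\ell,\ell]$ and maximizes there a function that is uniformly within $o(1/H)$ of $G_b$. Uniformly in $f$ and $A$,*
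$$P_f(\hat k-k\in A)=\mu_0(A)+\mu'(A)EU+\tfrac12\mu''(A)EU^2+\sum_{|i|\le\ell}w_i(A)\delta_i+o(H^{-1}+n^{-\alpha}). \tag{6}$$

**Lemma 3** *Let $\varepsilon>0$, and consider the white noise model on $[0,\infty)$.*

*(a) There are $\psi_0,\dots,\psi_\nu\in C_c^\infty(0,\infty)$, with $\int\psi_r(t)t^s\,dt=1\{r=s=0\}$ for $0\le s\le p$, and a bounded Lipschitz function $F$, such that*
$$\int\psi_0\,dX+F\Big(\int\psi_1\,dX,\dots,\int\psi_\nu\,dX\Big)$$
*has risk at most $R_\beta+\varepsilon$ on $\Sigma$.*

*(b) There is a finitely supported prior $\Pi$ with Bayes risk at least $R_\beta-\varepsilon$, whose atoms $g$ are smooth, have bounded support and satisfy $[g]_\beta<1$. If $\beta\le1$, they can be taken constant near 0.*

**Proof of the upper bounds in Theorems 1–3:** Let $n^c\le H\le Cn^{2\beta/(2\beta+1)}$ and $\rho=(2H)^{-1/2}$. Take $\psi_r$ and $F$ from Lemma 3(a). Add to each $\psi_r$ a fixed smooth bump times a polynomial with coefficients $O(1/H)$, chosen so that the resulting function $\psi_{r,H}$ gives weights $v_{r,i}=H^{-1}\psi_{r,H}(i/H)$ with
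$$\sum_iv_{r,i}\,i^s=1\{r=s=0\},\qquad 0\le s\le p.$$
Put
$$V_r(j)=\sum_iv_{r,i}\bar Y_i(j),\qquad \hat m_j=V_0(j)+\rho F\big(V_1(j)/\rho,\dots,V_\nu(j)/\rho\big). \tag{7}$$
The local polynomial estimate of Section 1 also has this form, with $F=0$ and with uniformly Lipschitz functions $\psi_{0,H}$ supported in $[1,2]$.

We check that (7) is regular on $\mathcal F_n$. Condition (R1) holds because $v_{r,i}=0$ for $i<cH$.

The variables $\bar Y_i(k)$ are independent, with variance $1/2$ and mean $\gamma(i/n)$, where $\gamma(t)=\{f(\tau+t)+f(\tau-t)\}/2$. Here $\gamma(0+)=m$ and $[\gamma]_\beta\le B$. So $V_0(k)-m$ is normal, with mean $O((H/n)^\beta)=O(H^{-1/2})$ and variance $O(1/H)$. This gives (R3).

For $|j-k|\le\ell$, the difference $V_r(j)-V_r(k)$ involves only observations at distance between $cH$ and $CH$ from $k$. Its coefficients are $O(\ell/H^2)$, and they sum to zero on each side of $k$. Its mean is therefore $O(\ell H^{-1}(H/n)^\alpha)$, and its standard deviation is $O(\ell H^{-3/2})$. This gives (R2).

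When $F=0$, (6) and Lemma 1 yield
$$d_n(\hat k)\le C\{(H/n)^\beta+H^{-1}+n^{-\alpha}\},\qquad e_n(\hat k)\le C(H^{-1}+n^{-\alpha}).$$
In Theorem 3 we have $n^{-1}\le r_n\le(nr_n)^{-\beta}$, so part (a) follows. The upper bound in Theorem 1 is the case $r_n=n^{-\beta/(\beta+1)}$.

For Theorem 2, choose $H$ so that $\rho=B(H/n)^\beta$. Then
$$\rho^2=B^{2/(2\beta+1)}(2n)^{-2\beta/(2\beta+1)}. \tag{8}$$
Now $\gamma(t)$ is its Taylor polynomial at 0 plus $\rho g(nt/H)$, where $g\in\Sigma$ has zero Taylor polynomial. Such $g$ are uniformly bounded and equicontinuous on bounded intervals. Hence, uniformly in $f$, the mean and covariance of the normal vector
$$\big(V_0(k)-m,V_1(k),\dots,V_\nu(k)\big)/\rho$$
differ by $o(1)$ from those of $(\int\psi_r\,dX)_{r\le\nu}$ under $g$. It follows that $EU^2\le(R_\beta+\varepsilon+o(1))\rho^2$.

Apply (6) with $A=\{0\}$. By Lemma 1(iii), $-\sum w_i(\{0\})\delta_i\le\lambda Bn^{-\beta}$ if $\beta\le1$. If $\beta>1$, this sum is $O(1/n)=o(\rho^2)$. In both cases
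$$e_n(\hat k)\le\kappa(R_\beta+\varepsilon)\rho^2+\lambda Bn^{-\beta}+o(\rho^2+n^{-\beta}).\qquad\square$$

**Proof of the lower bound in Theorem 2:** We construct a prior, compute the average risk of one estimate of the form (2), and show that the Bayes estimate gains only a smaller order term.

*The prior.* Keep $H$ and $\rho$ as in (8), and take $\Pi$ from Lemma 3(b). Let $\zeta(t)=B\min(t,\ell/n)^\beta$ if $\beta\le1/2$, and $\zeta=0$ otherwise. Draw $k$ uniformly from $I_n$ and, independently, $g$ from $\Pi$. With $\tau=k/n$, put
$$f_{k,g}(x)=\{a-\zeta(|x-\tau|)\}\operatorname{sgn}(x-\tau)+\rho g(n|x-\tau|/H).$$

These functions lie in $\mathcal F_n$ for large $n$. On each side of $\tau$, the last term has seminorm $B[g]_\beta<B$, and if $\beta>1$ its derivative tends uniformly to zero. If $\beta\le1/2$, then $\zeta$ varies only within distance $\ell/n$ of $\tau$, and the last term varies only beyond distance $cH/n$. Two points between which both terms vary are therefore at least $c'H/n$ apart. The increment of $\zeta$ between them is at most $B(\ell/n)^\beta=o((H/n)^\beta)$, which is absorbed by the slack in $[g]_\beta<1$.

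*A comparison estimate.* For a vector $z=(z_g)$ indexed by the atoms of $\Pi$, let
$$F_\Pi(z)=\frac{\sum_g\Pi(g)\,g(0)\exp(z_g-\frac12\int g^2)}{\sum_g\Pi(g)\exp(z_g-\frac12\int g^2)}.$$
This function is bounded and Lipschitz. At $z_g=\int g\,dX$ it is the Bayes rule in the white noise model. Define
$$X_g(j)=2\rho\sum_{i\ge1}\min\{1,(iH^{-1/2}-1)_+\}\,g(i/H)\,\bar Y_i(j),\qquad \hat m_j=\rho F_\Pi\big((X_g(j))_g\big).$$

Conditions (R1) and (R3) are immediate. For $|j-k|\le\ell$, the coefficients of $X_g(j)-X_g(k)$ vanish within distance $\ell$ of $k$ and sum to zero on each side. Their absolute sum is $O(\rho\ell)$, and their Euclidean norm is $O(\rho\ell H^{-1/4})$. Beyond distance $\ell$ from $k$, the mean of the observations on each side is a constant plus $O(\rho)$. Hence $\hat m_j-\hat m_k=O(\ell^2H^{-5/4})$ outside an event of negligible probability, which gives (R2).

Folding removes the odd part of $f_{k,g}$. So the normal vector $(X_g(k))_g$ converges in law to $(\int g\,dX)_g$, and the prior average of $EU^2/\rho^2$ tends to the Bayes risk of $\Pi$. If $\beta\le1/2$, then $\delta_i=-B(|i|/n)^\beta$ for $|i|\le\ell$. If $\beta>1/2$, then $n^{-\alpha}=o(\rho^2)$. Thus (6) gives, under the prior,
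$$P(\hat k=k)\le q^2-\kappa(R_\beta-\varepsilon)\rho^2-\lambda Bn^{-\beta}+o(\rho^2+n^{-\beta}). \tag{9}$$

*The posterior.* Let $\pi(j\mid Y)$ be the posterior probability of $j$, and let $k^*$ maximize it. Identify functions with their vectors of values at the design points, and put $\mathcal L(j,g)=\langle f_{j,g},Y\rangle-\|f_{j,g}\|^2/2$. Denote the true parameter by $(k,g^*)$, and set
$$\eta=\ell^3\{H^{-3/4}+\zeta(1)\}.$$
The estimates below hold outside events of negligible probability.

First, $|k^*-k|\le\ell$. Indeed, $\pi(j\mid Y)\ge\pi(k\mid Y)$ forces $\mathcal L(j,g)\ge\mathcal L(k,g^*)-C$ for some atom $g$. This has probability at most $C\exp(-\|f_{j,g}-f_{k,g^*}\|^2/8)\le Ce^{-a^2|j-k|/8}$, which we sum over $|j-k|>\ell$ and over $g$.

Now let $|j|\le\ell$. Then
$$\mathcal L(k+j,g)-\mathcal L(k,g)=\langle f_{k+j,g}-f_{k,g},\,Y-\bar f\rangle,\qquad \bar f=(f_{k+j,g}+f_{k,g})/2.$$
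The vector $f_{k+j,g}-f_{k,g}$ has two parts. One equals $-\Delta\operatorname{sgn}j$ on the $|j|$ indices appearing in $\Gamma(j)$, and zero elsewhere. On those indices, $\bar f=\rho g(0)+O(\rho\ell/H+\zeta(1))$. The other part has norm $O(\ell/H+\ell^{1/2}\zeta(1))$. Since $\|EY-\bar f\|=O(\ell^{1/2})$, its inner product with $Y-\bar f$ is at most $C\ell$ times its norm. Hence
$$\mathcal L(k+j,g)-\mathcal L(k,g)=\Delta\{\Gamma(j)+j\rho g(0)\}+O(\eta).$$
Exponentiate, and average over the posterior of $g$ given $k$ and $Y$. Since $\ell^2\rho^2=O(\eta)$, we get, for $k+j\in I_n$,
$$\log\frac{\pi(k+j\mid Y)}{\pi(k\mid Y)}=\Delta\{\Gamma(j)+j\rho E(g(0)\mid k,Y)\}+O(\eta).$$

Up to a term free of $g$,
$$\mathcal L(k,g)=2\rho\sum_{i\ge1}g(i/H)\bar Y_i(k)+\rho g(0)(Y_k-a)-\tfrac12\int g^2+O(1/H).$$
This differs from $X_g(k)-\frac12\int g^2$ by a normal variable with mean $O(H^{-1/2})$ and standard deviation $O(H^{-1/4})$. So $\rho E(g(0)\mid k,Y)=\hat m_k+O(\ell H^{-3/4})$. By (5),
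$$\log\frac{\pi(k+j\mid Y)}{\pi(k\mid Y)}=\Delta G_b(j)+O(\eta),\qquad |j|\le\ell,\ k+j\in I_n. \tag{10}$$

*The gain of the Bayes estimate.* With probability $1-O(\ell/n)$, $k$ is at least $\ell$ away from the ends of $I_n$ and all the preceding estimates hold. Then, by (10) and Lemma 2, both $k^*-k$ and $\hat k-k$ maximize over $[-\ell,\ell]$ functions that are within $O(\eta)$ of $G_b$.

This has two consequences. First, $\pi(k^*\mid Y)-\pi(\hat k\mid Y)\le C\eta$. Second, $k^*\ne\hat k$ requires a tie at level $C\eta$, which has probability $O(\eta)$ by Lemma 1(i). Therefore
$$P(k^*=k)-P(\hat k=k)=E\{\pi(k^*\mid Y)-\pi(\hat k\mid Y)\}=O(\eta^2+\ell/n)=o(\rho^2+n^{-\beta}).$$
No estimate has a larger average success probability than $k^*$, so the bound (9) holds for every estimate. Since $\varepsilon$ is arbitrary, (4) follows. $\square$

**Proof of Theorem 3(b):** By Lemma 1(ii) there is an integer $l$ with $\mu'(\{l\})\ne0$. Let $\varepsilon\in(0,1)$ be chosen later, and put
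$$N=\lceil r_n^{-1/2}\rceil,\qquad H=\varepsilon/r_n,\qquad \theta=c_1(H/n)^\beta,\qquad k_0=\lfloor n/2\rfloor.$$
The constants $C$ below do not depend on $\varepsilon$.

Draw $k$ with probabilities $\pi_j$ proportional to $(N-|j-k_0|)_+^2$. Let $P_\theta$ be the joint law of $(k,Y)$ when
$$f(x)=a\operatorname{sgn}(x-k/n)+\theta\chi(|nx-k_0|/H),$$
and let $P_0$ be the corresponding law without the last term. For a small enough constant $c_1$, these functions lie in $\mathcal F_n$ and $\theta^2H\le1$.

Let $J=\{i:|i-k_0|\le2N\}$. For large $n$, the last term of $f$ equals $\theta$ on $J$. Write $y$ for the observations in $J$, and $Z$ for the other observations together with any randomization. Under $P_0$, $Z$ is independent of $(k,y)$.

Let $p_j$ be the density of $y$ under $P_0$ when the change is at $j\in J$. For $j\ne j'$, the function $\sqrt{p_jp_{j'}}$ is $e^{-\Delta^2|j-j'|/8}$ times a normal density. Under that density, $\log(p_j/p_{j'})$ is normal with variance at least $\Delta^2$. Hence, for any function $h\ge0$,
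$$\int\sqrt{p_jp_{j'}}\;h\big(\log(p_j/p_{j'})\big)\,dy\le Ce^{-c|j-j'|}\int h(x)\,dx. \tag{11}$$

Let $k^\circ$ maximize $p_j(y)$ over $J$. Let $k^*$ maximize $\pi_jp_j(y)$, and call this maximum $M(y)$. By Lemma 1(i), up to negligible errors, $k^\circ-k$ has law $\mu_0$ under $P_0$ and law $\mu_{-\theta}$ under $P_\theta$. For a rule $k'=k'(y)$, define its deficit
$$\mathcal D(k')=\int(M-\pi_{k'}p_{k'})\,dy=P_0(k^*=k)-P_0(k'=k).$$
We have
$$\int_{-\infty}^0(\pi_je^{x/2}-\pi_{j'}e^{-x/2})_+\,dx=2(\sqrt{\pi_j}-\sqrt{\pi_{j'}})_+^2.$$
So (11) gives
$$\mathcal D(k^\circ)\le\sum_{j\ne j'}\int_{p_j\le p_{j'}}(\pi_jp_j-\pi_{j'}p_{j'})_+\,dy\le C\sum_{j\ne j'}e^{-c|j-j'|}(\sqrt{\pi_j}-\sqrt{\pi_{j'}})^2\le\frac C{N^2}\le Cr_n. \tag{12}$$
For fixed $Z$, the estimate $\check k$ is a rule based on $y$; call its deficit $\mathcal D_Z$. By (12) and the hypothesis of the theorem, $E_0\mathcal D_Z\le Cr_n$.

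Next we show that a rule with a small deficit is usually equal to $k^*$. Let $0<t\le1/2$. By (11), the integral of $M$ over the set where $\pi_jp_j\ge(1-t)M$ for some $j\ne k^*$ is at most
$$Ct\sum_{j\ne j'}\sqrt{\pi_j\pi_{j'}}\,e^{-c|j-j'|}\le Ct.$$
Off this set, $k'\ne k^*$ implies $M-\pi_{k'}p_{k'}\ge tM$. Thus $\int_{k'\ne k^*}M\,dy\le Ct+\mathcal D(k')/t$. Optimizing over $t$,
$$\int_{k'\ne k^*}M\,dy\le C\sqrt{\mathcal D(k')}. \tag{13}$$

Put $V=1\{\check k-k=l\}-1\{k^\circ-k=l\}$. By (12) and (13),
$$E_0(|V|\mid Z)\le2\int_{\check k\ne k^\circ}M\,dy\le C(\sqrt{\mathcal D_Z}+\sqrt{r_n}).$$
With norms taken under $P_0$, it follows that
$$\|E_0(V\mid Z)\|_2\le Cr_n^{1/2},\qquad \|V\|_{4/3}=(E_0|V|)^{3/4}\le Cr_n^{3/8}.$$

The likelihood ratio $dP_\theta/dP_0$ is a product $Q_1(Z)\,Q_2(k,y)$ of independent normal likelihood ratios. They satisfy $\|Q_1-1\|_2\le C\theta\sqrt H$ and $\|Q_1(Q_2-1)\|_4\le C\theta\sqrt N$. By Hölder's inequality,
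$$|E_\theta V-E_0V|\le|E_0V(Q_1-1)|+|E_0VQ_1(Q_2-1)|\le C\theta(\sqrt\varepsilon+r_n^{1/8}).$$
On the other hand, the definition of $V$ and Lemma 1(ii) give
$$|E_\theta V-E_0V|\ge\theta\,|\mu'(\{l\})|-2d_n(\check k)-o(\theta).$$
For a small fixed $\varepsilon$ and large $n$, we conclude that $d_n(\check k)\ge\theta|\mu'(\{l\})|/4\ge c(nr_n)^{-\beta}$. $\square$

**Proof of the lower bound in Theorem 1:** Let $r_n=n^{-\beta/(\beta+1)}$. If $d_n(\check k)\le r_n$, then the hypothesis of Theorem 3(b) holds with $C_0=1$. Hence $d_n(\check k)\ge c(nr_n)^{-\beta}=cr_n$. $\square$

We now turn to the lemmas.

**Proof of Lemma 1:** (i) The variable $G_b(j)$ is normal, with variance $|j|$ and mean at most $-a|j|/2$. A union bound gives the first claim.

For the second, let $S=G_b(j)+G_b(j')$. Its variance is at most $2(|j|+|j'|)$, so $Ee^{aS/4}\le\exp\{-a^2(|j|+|j'|)/16\}$. The probability that $j$ and $j'$ form a tie at level $t\le1$ is at most
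$$e^{a/2}\,E\big[e^{aS/4}\,1\{|G_b(j)-G_b(j')|\le t\}\big].$$
After tilting by $e^{aS/4}$, the difference $G_b(j)-G_b(j')$ is still normal with variance $|j-j'|\ge1$. The bound is therefore at most $Ct\,Ee^{aS/4}$, and we sum over $j\ne j'$.

(ii) For $t\ge1$, put $h_t=1\{\Lambda_t(b^u)\in A\}-1\{\Lambda_{t-1}(b^u)\in A\}$. Then $\mu_u(A)=1\{0\in A\}+\sum_tEh_t$, and $\|h_t\|_2\le Ce^{-ct}$ by (i).

The variable $h_t$ is a fixed function of the $2t$ variables $\xi_i+b_i^u$, $-t\le i<t$. Differentiate their normal density and apply the Cauchy–Schwarz inequality. This bounds the $s$th derivative of $Eh_t$ by $\{s!(2t)^s\}^{1/2}\|h_t\|_2$. The series can therefore be differentiated term by term, uniformly in $A$, and $\mu'$ is an absolutely convergent sum of finite signed measures. Since $h_t$ is independent of $\xi_i$ for $t<|i|$, we also have $|w_i(A)|\le\sum_{t\ge|i|}\|h_t\|_2\le Ce^{-c|i|}$.

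Exchanging $\xi_i$ and $\xi_{-1-i}$ shows that $\mu_u(-A)=\mu_{-u}(A)$. Hence $\mu'$ vanishes on symmetric sets.

To see that $\mu'\ne0$, let $M=\max_{j>0}G_{b^0}(j)-\max_{j\le0}G_{b^0}(j)$. This is $-\xi_0$ plus an independent variable, so it has a positive continuous density. Since $G_{b^u}(j)=G_{b^0}(j)+uj$, for small $u>0$ we have
$$P(\Lambda(b^u)>0)-P(\Lambda(b^0)>0)\ge P(-u<M\le0)\ge cu.$$

(iii) By the Sparre Andersen–Spitzer formula (Feller, 1971, Section XII.7), a walk with $N(x,1)$ steps, $x>0$, stays positive with probability $Q(x)=\exp\{-\sum_jj^{-1}\Phi(-x\sqrt j)\}$. Thus $\mu_u(\{0\})=Q(a-u)Q(a+u)$, and
$$\mu''(\{0\})=2q^2(\log Q)''(a)=-2\kappa.$$
The formula for $w_i(\{0\})$ follows from the independence of the two halves of the walk. Given the other variables, $\mathcal E$ is either empty or a half line $\{\xi_i>x\}$ with $x$ finite. Hence $\omega_i>0$. $\square$

**Proof of Lemma 2:** The statistic $D_j$ is normal, with variance $2/\ell$ and mean
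$$\Delta(1-|j-k|/\ell)_++O((\ell/n)^\alpha).$$
Outside an event of negligible probability, all the $D_j$ are within $\Delta/4$ of $\Delta(1-|j-k|/\ell)_+$. Then $|\tilde k-k|<\ell$ and $D_{\tilde k}>0$.

In that case $\hat k-k$ maximizes $G_b(j)+j(\hat m_{\tilde k}-\hat m_k)$ over a set that contains $[-\ell,\ell]$ and is contained in $[-3\ell,3\ell]$. By (R2), the second term is at most $t=3\ell n^{-c}/H=o(1/H)$ in absolute value. So $G_b(\hat k-k)\ge-t$, and Lemma 1(i) gives $|\hat k-k|\le\ell$ outside an event of negligible probability. This proves the first assertion.

If $\hat k-k\ne\Lambda_\ell(b)$, there is then a tie at level $2t$. Hence
$$P(\hat k-k\ne\Lambda_\ell(b))=o(1/H).$$

For a nonrandom $b\in\mathbb R^{2\ell}$, let $\Psi(b)=P(\Lambda_\ell(b)\in A)$. This is the convolution of an indicator with the standard normal density, so its second derivatives along unit vectors are bounded by $\sqrt2$. With $\delta=(\delta_i)_{-\ell\le i<\ell}$, it follows that
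$$\Psi(b^U+\delta)=\Psi(b^U)+\langle\nabla\Psi(b^0),\delta\rangle+O(\|\delta\|^2+\ell^{1/2}|U|\,\|\delta\|).$$
Since $\|\delta\|\le C\ell^{3/2}n^{-\alpha}$, the remainder has expectation $o(n^{-\alpha})$.

By Lemma 1(i), on the event $|U|\le H^{-1/4}$ we may replace $\Psi(b^U)$ by $\mu_U(A)$ with negligible error. Similarly we may replace $\partial_i\Psi(b^0)=E\,\xi_i1\{\Lambda_\ell(b^0)\in A\}$ by $w_i(A)$. Now expand $\mu_U(A)$ to second order, using Lemma 1(ii) and $E|U|^3=O(H^{-3/2})$. By (R3), the event $|U|>H^{-1/4}$ contributes negligibly to $EU$ and $EU^2$. This gives (6). $\square$

**Proof of Lemma 3:** Fix $\psi_0\in C_c^\infty(0,1)$ with the stated moments, and put $S_0=\int\psi_0\,dX$. The error $S_0-g(0)$ is normal, with mean and variance bounded over $\Sigma$.

Projecting an estimate onto $[S_0-M,S_0+M]$ increases its risk by at most $4E[(S_0-g(0))^2;|S_0-g(0)|>M]$. Choose $M$ so that this is at most $\varepsilon$ on $\Sigma$.

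For observations on $[0,T]$, $T\ge1$, let $\mathcal C$ be the set of estimates $S$ with $|S-S_0|\le M$. Let $P_0$ now denote the law of $X$ when $g=0$. The differences $S-S_0$ form a convex, weak-star compact subset of $L^\infty(P_0)$. On this set the risk at each $g$ is convex and lower semicontinuous. It suffices to prove both claims with $\varepsilon$ replaced by a constant multiple.

(a) Choose $T$ and $S\in\mathcal C$ with maximum risk at most $R_\beta+2\varepsilon$. For a polynomial $P$ of degree at most $p$, the estimate $S(X+\int_0^\cdot P)-P(0)$ lies in $\mathcal C$ and has the same maximum risk.

As in the Hunt–Stein theorem, average these estimates over coefficients of $P$ in a growing cube, and take a weak-star limit point. We obtain an estimate $S_0+S_1$ with maximum risk at most $R_\beta+2\varepsilon$, where $S_1$ is bounded and invariant under addition of polynomial drifts. Thus $S_1$ is a function of the integrals $\int\psi\,dX$ with $\psi$ orthogonal in $L^2[0,T]$ to the polynomials of degree at most $p$.

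Among such $\psi$, those in $C_c^\infty(0,T)$ are dense. So $S_1$ is a limit in $L^2(P_0)$ of uniformly bounded Lipschitz functions of finitely many integrals of the required kind. By invariance, risks need only be compared at functions $g$ with zero Taylor polynomial. For these, $|g(t)|\le t^\beta$, so the likelihood ratios $dP_g/dP_0$ are bounded in $L^2(P_0)$. The risks therefore converge uniformly, which proves (a).

(b) Let $R^*$ be the supremum of the Bayes risks of finitely supported priors on functions in $\Sigma$ with bounded support. The main step is to show that $R^*\ge R_\beta$.

Let $T$ be a large integer. Introduce a second, independent observation $dX'=g\,dt+\sigma\,dW'$ on $[0,T]$. The pair $(X,X')$ is equivalent to one observation with noise variance $(1+\sigma^{-2})^{-1}$. By rescaling, its minimax risk is at least $R_\beta/(1+\sigma^{-2})$.

Now let the estimates in $\mathcal C$ depend on $X'$ as well. For convex lower semicontinuous risks on a compact convex set of estimates, the minimax risk is the supremum of the minimal average risks over finitely supported priors (Fan, 1953). So there is a finitely supported prior $\Pi_0$ on $\Sigma$ under which
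$$\text{every }S\in\mathcal C\text{ has average risk at least }R_\beta/(1+\sigma^{-2})-\varepsilon. \tag{14}$$

Call $g$ *compatible* with $X'$ if $|\int_{i-1}^i(dX'-g\,dt)|\le\log T$ for $i=1,\dots,T$. For the true $g$ this event depends only on $W'$, and its probability tends to 1 as $T\to\infty$. Let $\Pi_1$ be the conditional law of $g$ given $X'$ and compatibility. We claim that, for large $T$, the Bayes risk of $\Pi_1$ based on $X$ on $[0,T]$ is at most $(1+\varepsilon)^2R^*$, whatever the value of $X'$.

Fix an atom $g_0$ of $\Pi_1$. For any atom $g$, the difference $h=g-g_0$ has $[h]_\beta\le2$, and its integrals over the unit intervals are at most $2\log T$ in absolute value. On a block of $p+1$ consecutive unit intervals, $h$ and its first $p$ derivatives are within a constant of those of a Taylor polynomial. A polynomial of degree at most $p$ is determined by its integrals over these intervals. Hence
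$$|h^{(s)}|\le C\log T\quad\text{on }[0,T],\qquad 0\le s\le p.$$

Put $\chi_T=\chi(\cdot/T)$ and $\tilde g=g_0+\chi_Th$ on $[0,T]$. Then
$$\tilde g^{(p)}=(1-\chi_T)g_0^{(p)}+\chi_Tg^{(p)}+\sum_{s=1}^p\binom ps\chi_T^{(s)}h^{(p-s)}.$$
The first two terms together have Hölder constant of order $\beta-p$ at most $1+CT^{p-\beta}\log T$. Each remaining term has supremum and Lipschitz constant $O(T^{-1}\log T)$. Thus $[\tilde g]_\beta\le1+o(1)$ as $T\to\infty$.

Continue $\tilde g$ beyond $T$ by the Taylor polynomial $P$ of $g_0$ at $T$, which does not increase the seminorm. Then subtract $\{1-\chi(\cdot/T')\}P$. The seminorm of this function tends to zero as $T'\to\infty$, because $\deg P<\beta$. For large $T$ and $T'$, the resulting functions have bounded support and seminorm at most $1+\varepsilon$, and their values at 0 are unchanged. By rescaling, the prior they carry has Bayes risk at most $(1+\varepsilon)^2R^*$.

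An observation with this new drift can be simulated from $X$ on $[0,T]$. Multiply $dX-g_0\,dt$ by $\chi_T$, and add independent noise and a known drift. The Bayes risk of $\Pi_1$ is therefore no larger, which proves the claim.

Now use the Bayes rule of $\Pi_1$, projected onto $[S_0-M,S_0+M]$; if no atom is compatible, use $S_0$. This estimate belongs to $\mathcal C$. The compatibility event contributes at most $(1+\varepsilon)^2R^*+\varepsilon$ to its average risk under $\Pi_0$. The complement contributes $o(1)$, since the loss is at most $(M+|S_0-g(0)|)^2$ and this bound is independent of $W'$. Compare with (14), and let $T\to\infty$, then $\sigma\to\infty$ and $\varepsilon\to0$. We obtain $R^*\ge R_\beta$.

Finally, the Bayes risk of a finitely supported prior is continuous in the values $g(0)$ and in the atoms as elements of $L^2$. Take a prior that nearly attains $R^*$. Let $\varphi_\eta$ be a smooth probability density supported in $[0,\eta]$, and replace each atom $g$ by
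$$(1-\eta)\int g(t+s)\varphi_\eta(s)\,ds\quad(\beta>1),\qquad (1-\eta)\int g\big((t+s-2\eta)_+\big)\varphi_\eta(s)\,ds\quad(\beta\le1).$$
For small $\eta$, the new prior has all the required properties. $\square$
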